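# CONSTRAINED TABULAR GENERATION FROM IMPERFECT NETWORKS: A SHARP LOSS–COST TRADE-OFF FOR COLUMNWISE MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained tabular generator can satisfy a constraint of probability $\delta$ by rejection sampling, using about $1/\delta$ draws. We determine how small its training loss must be for a sampler to do better. We consider finite alphabets, constraints on $k$ of $n$ columns, black-box access to the network, and the worst case over tables and networks with a given excess cross-entropy. Our sharpest statement assumes $n^{o(1)}$ letters, $k\le n^{1-\Omega(1)}$ and $\ln n\ll\ln(1/\delta)\ll k$. At excess loss $(k/n)^{a\sqrt{2k\ln(1/\delta)}}$, the optimal number of network calls is then $\delta^{-(1-a^2)+o(1)}$ for fixed $0<a<1$, and polynomial for fixed $a>1$. The lower bound covers every flow, diffusion or jump process whose per-sample paths are data-independent and factorize across columns. It also covers amortized guides on binary tables whose training columns are data-independent. The Gaussian flow on one-hot vectors attains the bound without a guide. Masked models, with or without such a guide, need $\delta^{-1+o(1)}$ calls or more for every fixed $a$. We also prove non-asymptotic bounds, which locate the logarithm of the loss threshold within a factor $O(\ln\ln n)$ for unrestricted arity and a fixed alphabet.

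## 1 INTRODUCTION

Imputation, augmentation of rare classes and the synthesis of test databases all ask a generative model for rows that satisfy a condition $S$ on some columns. The rows should follow $p_{\rm data}(\cdot\mid S)$, and the model should be trained before $S$ is known.

Anonymous (2027) formalize this task within generator matching (Holderrieth et al., 2025). They derive the Doob correction for general Markov generators and amortize it with a guide trained on random constraints. Their analysis favours stochastic processes, since the transform leaves a deterministic flow unchanged, and their strongest model is a masked jump process. The guarantees assume exact networks, and they list imperfect learning among the possible reasons for the gap between theory and experiment.

The reason to learn a correction is to be faster than rejection sampling. However, the training loss is an average over noise levels and training constraints, whereas a user asks about one particular $S$. This leaves two questions. How much speed on an arbitrary constraint does a given loss guarantee? Which process guarantees the most? Existing theory gives hardness for Gaussian diffusions at inverse-polynomial error (Gupta et al., 2024) and efficient linear steering at zero error (Moitra et al., 2026). The latter authors leave the effect of error open. We answer both questions for tables over finite alphabets.

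| Result | Statement | Proof |
|---|---|---|
| Optimal exponent and threshold | Theorem 3.1, Cor. 3.2, 3.3 | App. B, E |
| Guide-free sampler for the one-hot flow | Theorem 4.1 | App. C |
| Lower bound for all columnwise processes | Theorem 5.1 | App. D.1–D.3 |
| Masked models and amortized guides | Theorem 5.2, Cor. 5.3 | App. D.4, D.5 |

Figure 1: Map of the results.

**Contributions.**

**(1) A sharp trade-off (§3).** In the regime of Theorem 3.1, excess loss $(k/n)^d$ buys a speed-up of about $e^{d^2/2k}$ over rejection sampling when $d\ll k$. We determine the exponent, including its constant, also when $d$ is proportional to $k$.

**(2) An optimal sampler (§4).** We condition the one-hot Gaussian flow on every sufficiently likely constraint using only its unconditional network. The only assumption on the network is a bound on its average training loss.

**(3) Limits of processes and guides (§5).** No columnwise process has a better exponent. Masked models have a strictly worse one in the regime of Corollary 3.2, even with a guide of the kind described above.

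## 2 PRELIMINARIES AND NOTATION

**Notation.** Rows lie in $E=\{0,\dots,q-1\}^n$ with $n,q\ge2$, so numerical columns are binned. We write $p$ for the data law. A *constraint* is a product $S=\prod_jS_j$, and its *arity* is the number of columns it restricts. We set $p^S=p(\cdot\mid S)$, assume $p(S)\ge\delta$, and write $L=\ln(1/\delta)$. The one-hot encodings of a letter and a row are $e(a)\in\mathbb R^q$ and $e(z)\in\mathbb R^{nq}$.

**Columnwise models.** A *columnwise model* consists of a law $\pi$ on contexts $\omega$ and, for each $\omega$ and $j$, a Markov kernel $K_{\omega,j}$ from letters to an arbitrary measurable space. None of these depends on $p$. Given $\omega\sim\pi$ and an independent row $Z\sim p$, the noisy row $X$ has independent columns $X_j\sim K_{\omega,j}(\cdot\mid Z_j)$. The context holds the time and any auxiliary randomness.

For per-sample paths that factorize, the generator parameters of column $j$ are posterior averages of known functions of $Z_j$ (Holderrieth et al., 2025). We therefore let a *network* $\mu$ return a distribution $\mu_j(\omega,x)$ over letters for every column. Its *excess loss* is
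$$\mathcal E(\mu)=\mathbb E\sum_{j=1}^n{\rm KL}\big(\mathbb P(Z_j\in\cdot\mid\omega,X)\,\big\|\,\mu_j(\omega,X)\big).\tag{1}$$
This is the cross-entropy loss minus its minimum. An integrable time weight can be absorbed into $\pi$ at the price of a constant factor.

Two families matter below.

- The **one-hot flow** has $\omega=t\sim{\rm Unif}[0,1)$ and $X=t\,e(Z)+(1-t)G$ with $G$ standard Gaussian. This is the categorical part of TABBYFLOW (Guzmán-Cordero et al., 2025).
- In an **erasure model**, each $K_{\omega,j}$ reveals either $Z_j$ or nothing. Masked chains, including TABJUMP (Anonymous, 2027) on its bins, take this form once the mask pattern is added to the context.

**Cost.** A sampler knows the model, $S$ and $\delta$. It may call the network adaptively at any inputs, and other computation is free. Let $Q(\varepsilon)$ be the least cap on the number of calls that permits an output within total variation $1/4$ of $p^S$. This must hold for every $p$, every $S$ of arity at most $k$ with $p(S)\ge\delta$, and every network with $\mathcal E(\mu)\le\varepsilon$.

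**The speed-up function.** For integers $1\le d\le k$, define
$$R_k(d)=\frac{\sqrt{(k+d)!\,(k-d)!}}{k!},\qquad R_k(k+1)=\infty.$$
For $0\le x\le1$, let $\Lambda(x)=\tfrac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]$, so that $\Lambda(x)=x^2/2+O(x^4)$. Set $\Lambda(x)=\infty$ for $x>1$. By Stirling's formula,
$$\ln R_k(d)=k\Lambda(d/k)+O(\ln (2k))\qquad(d\le k).\tag{2}$$

## 3 THE LOSS–COST TRADE-OFF

**Theorem 3.1 (Optimal cost of conditioning).** *Let $n\to\infty$, with $q=n^{o(1)}$, $k\le n^{1-c}$ for a fixed $c>0$, and $\ln n=o(L)$. Let $\varepsilon=(k/n)^d$ for a real $d$ such that $L=O(d)$ and $d/k\to x\in[0,\infty)\setminus\{1\}$. Then:*

*(i) every columnwise model satisfies $\ln Q(\varepsilon)\ge\big(L-k\Lambda(d/k)\big)_+-o(L)$;*

*(ii) the one-hot flow satisfies $\ln Q(\varepsilon)\le\big(L-k\Lambda(d/k)\big)_++o(L)$;*

*(iii) if $x=0$, every erasure model satisfies $\ln Q(\varepsilon)\ge L-o(L)$.*

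**Corollary 3.2 (Threshold).** *Let $q=n^{o(1)}$, $k\le n^{1-c}$, $\ln n=o(L)$ and $L=o(k)$. Fix $a>0$ and let $\varepsilon=(k/n)^{a\sqrt{2kL}}$. If $a<1$, the least cost over all columnwise models is $\delta^{-(1-a^2)+o(1)}$, and the one-hot flow attains it. If $a>1$, the one-hot flow needs only $n^{O(1)}$ calls. For every $a$, erasure models need at least $\delta^{-1+o(1)}$ calls.*

We note three consequences. First, the exponent of the required loss grows with the square root of the arity. It is therefore unnecessary for training to be accurate on every one of the $\binom nk$ column sets. Second, the choice of process can change the cost from polynomial to superpolynomial at equal excess loss. Third, the optimal network belongs to a deterministic flow. This is consistent with Corollary 4.7 of Anonymous (2027), because our sampler uses that network to drive a different, stochastic process.

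**Corollary 3.3 (Polynomial loss and unrestricted arity).**

*(a) Fix $a\ge1$. There is $c_a>0$ such that, for large $n$, $k\ge\lceil a\rceil+3$ and $n^{-a}\le\delta\le1/2$, every columnwise model has $Q(n^{-a})\ge c_a/\delta-2$.*

*(b) Fix $q$, and let $k=n$, $\ln n=o(L)$ and $L\le n/\ln^2n$. There are constants $c,C>0$ such that, for large $n$, every columnwise model has $Q(e^{-c\sqrt{nL}})\ge\delta^{-1/2}$, while the one-hot flow has $Q(e^{-C\sqrt{nL}\,\ln\ln n})\le n^{O(1)}$.*

The proofs are in Appendix E. They rest on the non-asymptotic results of the next two sections.

## 4 CONDITIONING THE ONE-HOT FLOW WITHOUT A GUIDE

**Theorem 4.1 (Guide-free conditioning).** *There is an absolute constant $C$ with the following property. Let $1\le k\le n$, let $1\le d\le k+1$ be an integer, and let $\delta,\eta\in(0,1/2]$ and $\lambda\in[2,nq]$. Suppose that a network for the one-hot flow has excess loss*
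$$\varepsilon\le\Big(\frac{k}{C\lambda^2\,nq\ln(nq)}\Big)^{d}\Big(\frac{\delta\eta}{nq}\Big)^{C\ln(nq)/\ln\lambda}.\tag{3}$$
*Then, for every $S$ of arity at most $k$ with $p(S)\ge\delta$, the sampler of Appendix C is within total variation $\eta$ of $p^S$. It makes at most*
$$\big(nq\ln(1/(\delta\eta))\big)^{C}\Big(1+\frac1{\delta R_k(d)}\Big)$$
*calls. Its output lies in $S$ whatever the network returns.*

*Sketch:* Let $V(z)$ count the predicates that $z$ violates. A polynomial of degree less than $d$ equals $1$ at $V=0$ and lies in $[0,2/R_k(d)]$ at $V=1,\dots,k$. We approximate it by a signed sum $W$ of weak exponential tilts. Each tilt is a small shift of the network input, so it can be evaluated at inputs whose error the training loss controls. The signed sum yields the Doob correction for $W$. We simulate the corrected process and accept its endpoint with probability $\mathbf 1_S/W$. The signed coefficients amplify squared error by roughly $(n/k)^d$, which explains (3).

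## 5 LIMITS OF PROCESSES AND GUIDES

**Theorem 5.1 (Lower bound for columnwise models).** *Let $2\le d\le k\le n/2$ be integers, let $\delta,\gamma\in(0,1/2]$, and suppose that*
$$\beta:=\frac{600\,k\ln(1/(\delta\gamma))}{n(d-1)}\le\frac12,\qquad\beta^{d-1}\le\gamma.\tag{4}$$
*Let $\varepsilon=10^4\,n\gamma\ln(1/\gamma)$. Then every columnwise model satisfies*
$$Q(\varepsilon)\ge\frac1{4\sqrt k\,\delta R_k(d)}-2.$$
*This already holds for binary tables and constraints that pin $k$ columns.*

*Sketch:* The table is a mixture of clusters, each with a random key stored in the unconstrained columns. Only one cluster meets $S$, and it agrees with the others on any $d-1$ constrained columns. A weakly informative noisy row almost never carries information about $d-1$ constrained columns at once, so the network may ignore the special cluster. A strongly informative row identifies its own cluster, so the network may describe that cluster alone. Each call then tests at most one cluster.

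**Theorem 5.2 (Lower bound for erasure models).** *In the setting of Theorem 5.1, suppose also that $k\ge4$, $d<k$ and $1+\lceil L/\ln(k/d)\rceil\le k$. Then every erasure model satisfies*
$$Q(\varepsilon)\ge\frac1{4k}\,\delta^{-1+\ln2/\ln(k/d)}-1.$$

**Amortized guides.** Let $q=2$, so that a nonempty constraint has the form $S'=\{z_J=s\}$. A *guide* receives $(\omega,x,S')$ and estimates the posterior marginals under $p^{S'}$, which determine the corrected generator parameters. Its excess loss is (1) for $p^{S'}$, averaged over training constraints.

We assume that the training column sets $J$ have a law that does not depend on $p$. The values $s$ may depend on $p$ and $J$ in any way, subject to $p(S')\ge\delta$. Column sets with no such value contribute no loss. Some restriction of this kind is needed, since otherwise the guide could be trained on $S$ itself.

**Corollary 5.3 (Guides do not improve the exponent).** *For $q=2$, parts (i) and (iii) of Theorem 3.1 remain true if the sampler may also call such a guide, on any constraint, and both networks have excess loss at most $\varepsilon$.*

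## 6 SCOPE OF THE RESULTS

We point out three limitations. **(1)** The lower bounds concern worst-case tables and networks under black-box access. Trained networks may generalize better than their loss certifies, and our results show that an explanation of this must use more than the loss. **(2)** The losses required for large speed-ups are superpolynomially small. Theorem 4.1 locates the threshold, and we do not propose its sampler for practical use. **(3)** The flow is optimal when all columns are one-hot encoded. We prove no upper bound for raw numerical coordinates, and no lower bound for learned or non-factorized noising.

## 7 CONCLUSION

Under the conditions of Theorem 3.1, the speed-up over rejection sampling that a training loss can guarantee is $R_k(d)$, to first order in the exponent. The one-hot flow attains it without a guide, and masked models fall short when $d=o(k)$. It remains open whether the factor $\ln\ln n$ in Corollary 3.3(b) is necessary, and whether noising that couples the columns can do better.

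## REFERENCES

Anonymous. Constrained tabular generation: Exact conditioning of arbitrary Markov processes. Under review at ICLR, 2027.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3), 1998.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68(11), 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

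S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

A. Guzmán-Cordero, F. Eijkelboom, and J.-W. van de Meent. Exponential family variational flow matching for tabular data generation. arXiv:2506.05940, 2025.

P. Holderrieth et al. Generator matching: Generative modeling with arbitrary Markov processes. *ICLR*, 2025.

R. Huang, Y. Liang, Y. Liang, N. Shroff, and L. Lai. Score mismatch and set-constrained sampling in zero-shot conditional discrete diffusion. arXiv:2610.21061, 2026.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

R. Koekoek, P. Lesky, and R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

C. McDonald and P. Bartlett. Internal guidance as a sampling method for tilted diffusion models. arXiv:2610.29086, 2026.

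A. Moitra, A. Risteski, and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

C. Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

# APPENDIX

## A RELATED WORK

**Conditioning pretrained models.** Gupta et al. (2024) prove that posterior sampling from a Gaussian diffusion with inverse-polynomial score error is intractable if one-way functions exist. Under exponential hardness they show that rejection sampling is nearly optimal. Their networks have polynomial size, which we do not require. Our bounds are unconditional, cover all columnwise processes, and follow the loss down to the point where the problem becomes easy.

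Moitra et al. (2026) observe that a linear tilt is a shift of the score's argument; see also McDonald & Bartlett (2026). We use this identity. Their analysis assumes exact scores, since large shifts leave the region that training controls. We assemble the constraint from small shifts instead.

Huang et al. (2026) treat coordinatewise set constraints for masked models by assigning probabilities to the feasible values. They assume that the score is accurate under the conditional law. We derive what is needed from the unconditional loss.

**Query complexity.** Xun & Price (2026), Chen & Wang (2026) and Wang & Zhang (2026) prove lower bounds for unconditional sampling by hiding random codebooks behind accurate oracles. Our keys serve a related purpose. Chen & Wang separate masked from Gaussian diffusion by a polynomial factor. The separation in Corollary 3.2 concerns conditioning and is superpolynomial. To our knowledge, no earlier work determines the trade-off between loss and the cost of conditioning.

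**Borrowed tools.** The scale $\sqrt{k\ln(1/\delta)}$ is the approximate degree of AND, known from approximate inclusion–exclusion and quantum search (Linial & Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Its dual form is bounded indistinguishability (Bogdanov et al., 2016), where discrete Chebyshev polynomials were used by Williamson (2021). Appendix B is a computation of this classical kind. Choosing one column per block follows Sherstov (2011). The process in Appendix C.3 is stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022).

## B AN EXTREMAL POLYNOMIAL AND ITS DUAL

**Lemma B.1.** *Let $R=R_k(d)$.*

*(a) For $1\le d\le k+1$, there is a polynomial $P$ of degree less than $d$ with $P(0)=1$ and $0\le P(v)\le2/R$ for $v=1,\dots,k$.*

*(b) For $1\le d\le k$, there are laws $\nu^+,\nu^-$ on $\{0,1\}^k$ that agree on every set of fewer than $d$ coordinates and satisfy $\nu^-(0)=0$ and $\nu^+(0)\ge1/(2\sqrt kR)$. Each is an equal mixture of some law with the uniform law on nonzero strings.*

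*Proof.* For $d=k+1$, take $P(v)=\prod_{i=1}^k(1-v/i)$. Now let $d\le k$.

The Hahn polynomials $G_r(x)={}_3F_2(-r,r+1,-x;1,1-k;1)$, $0\le r<k$, are orthogonal for counting measure on $\{0,\dots,k-1\}$ (Koekoek et al., 2010, §9.5). Their norms, and their values at $-1$ by the Chu–Vandermonde identity, are
$$\|G_r\|^2=\frac{(k+r)!\,(k-r-1)!}{(2r+1)\,(k-1)!^2},\qquad G_r(-1)=\frac{(k+r)!\,(k-r-1)!}{k!\,(k-1)!}.$$
With $R_k(0)=1$, this gives $G_r(-1)^2/\|G_r\|^2=R_k(r+1)^2-R_k(r)^2$.

Let $\psi(v)=\sum_{r<d}G_r(-1)G_r(v-1)/\|G_r\|^2$. By orthogonality and telescoping,
$$\sum_{v=1}^k\psi(v)f(v)=f(0)\quad(\deg f<d),\qquad\sum_{v=1}^k\psi(v)^2=\psi(0)=R^2-1.$$

(a) Put $\rho=(R^2-1)^{-1/2}$, so that $|\psi(v)/\psi(0)|\le\rho$ on $\{1,\dots,k\}$. Take $P=(\psi/\psi(0)+\rho)/(1+\rho)$. On this set, $0\le P\le2/(1+\sqrt{R^2-1})\le2/R$.

(b) Let $\psi_\pm$ be the positive and negative parts of $\psi$ on $\{1,\dots,k\}$. Let one measure be $\psi_-$ plus a unit atom at $0$, and let the other be $\psi_+$. They have the same moments of order less than $d$. By Cauchy–Schwarz, their common mass is at most $\sqrt kR$.

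Normalize both measures and spread the mass at $v$ uniformly over strings of weight $v$. The probability of a pattern on fewer than $d$ coordinates is a polynomial in $v$ of degree less than $d$, so the two laws agree on such patterns. Finally, mix each equally with the uniform law on nonzero strings. ■

## C PROOF OF THEOREM 4.1

Write $R=R_k(d)$. For a large absolute constant $C_0$, set
$$D=\lceil7d+\log_2(1/\delta)\rceil,\qquad I=\frac d{\lambda^2\ln(nq)},\qquad\Delta=\frac In,\qquad u=\frac18\sqrt{\frac\Delta{kqD}},$$
$$\zeta=\Big(\frac{\delta\eta}{nq}\Big)^{C_0},\qquad r=\Big\lceil\frac{4\lambda^2I+\ln(2/\zeta)}{\ln\lambda}\Big\rceil,\qquad M=nqr.$$
Then $I\le D$, $(nq)^{-4}\le\Delta\le1$ and $uk\le1/8$.

### C.1 Two exponential sums

The first sum replaces the constraint by weak tilts.

**Lemma C.1.** *Let $P$ be as in Lemma B.1(a). There is $w(v)=\sum_{l=0}^Da_le^{luv}$ with $P+\delta\le w\le P+3\delta$ on $\{0,\dots,k\}$ and $\sum_l|a_l|\le2\cdot4^D(11/(uk))^d$.*

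*Proof.* Let $g=d-1$. If $g\ge1$, interpolate $P$ at $0,h,\dots,gh$, where $h=\lfloor k/g\rfloor\ge k/(2g)$. Since $|P|\le2$ at these points, every complex $y$ satisfies
$$|P(y)|\le2\sum_{i=0}^g\frac{(|y|+k)^g}{h^g\,i!\,(g-i)!}\le2\Big(\frac{4e(|y|+k)}k\Big)^g.$$
The final bound also holds for $g=0$.

The function $f(x)=P(\ln(1+x)/u)=\sum_if_ix^i$ is analytic on the unit disc. On $|x|=1/2$ we have $|\ln(1+x)|/u+k\le1/u$, so $|f|\le F:=(11/(uk))^d$. Cauchy's estimate gives $|f_i|\le2^iF$.

For $v\in[0,k]$, the point $x=e^{uv}-1$ lies in $[0,2uk]$, and $f(x)=P(v)$. Since $4uk\le1/2$, the terms with $i>D$ contribute at most
$$F(4uk)^D\le88^d\,2^{-D}\le\delta.$$
Take $w(v)=2\delta+\sum_{i\le D}f_i(e^{uv}-1)^i$. Expanding the powers gives $\sum|a_l|\le1+F\sum_{i\le D}4^i\le2\cdot4^DF$. ■

The second sum lets us add noise to a query and then cancel its effect.

**Lemma C.2.** *There is $\varphi(g)=\sum_{i<r}c_ie^{(1-i/M)g}$ with $\sum|c_i|\le(2e\,nq)^r$ such that $\mathbb E|\varphi(g)-1|\le\zeta$ for every centred Gaussian $g$ of variance at most $2I$.*

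*Proof.* Let $x=e^{-g/M}-1$, so that $e^g(1+x)^M=1$. Define $\varphi(g)=e^g\sum_{i<r}\binom Mix^i$. Its coefficients have absolute sum at most $\sum_{i<r}(2M)^i/i!\le(2eM/r)^r$.

Since $|x|\le e^{|g|/M}-1\le(|g|/M)e^{|g|/M}$,
$$|\varphi(g)-1|\le e^g\binom Mr|x|^r(1+|x|)^{M-r}\le e^{2|g|}\frac{|g|^r}{r!}\le\lambda^{-r}e^{(2+\lambda)|g|}.$$
The expectation is at most $2\lambda^{-r}e^{(2+\lambda)^2I}\le2\lambda^{-r}e^{4\lambda^2I}\le\zeta$. ■

Let $b\in\{0,1\}^{nq}$ mark the forbidden letters of each column. Then $V(z)=\langle b,e(z)\rangle$ counts violated predicates, and $\|b\|_2^2\le kq$. Put $W(z)=w(V(z))$ and $p^W\propto pW$. Lemmas B.1 and C.1 give
$$\mathbf 1_S+\delta\le W\le\mathbf 1_S+2/R+3\delta,\qquad W\le4,\qquad p^W\le(4/\delta)\,p.\tag{5}$$

### C.2 Reading the network

For $y\in\mathbb R^{nq}$, let $\Phi(y)=\sum_zp(z)e^{\langle y,e(z)\rangle}$. Let $m_j(y)$ be the $j$-th marginal of the law proportional to $p(z)e^{\langle y,e(z)\rangle}$. Define $m_j^W(y)$ in the same way from $p^W$.

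Change variables to $s=t^2/(1-t)^2$ and $y=tx/(1-t)^2$. Given $Z=z$, the noisy row becomes $\mathcal N(s\,e(z),s\,\mathrm{Id})$, and the posterior marginals are $m_j(y)$. Write $\widehat m_j(s,y)$ for the network output in these variables, and set
$${\rm err}(s,y)=\max_j\|\widehat m_j(s,y)-m_j(y)\|_1.$$
Let $P_s$ be the law of $y$ when $Z\sim p$, and let $s_*=4\ln(nq/\zeta)+2$. On $[0,s_*]$ we have $ds/dt=2\sqrt s(1+\sqrt s)^2\le8s_*^{3/2}$. Pinsker's inequality therefore gives
$$\int_0^{s_*}\mathbb E_{P_s}\,{\rm err}(s,y)^2\,ds\le16s_*^{3/2}\varepsilon.\tag{6}$$

For a shift $v=(v_1,\dots,v_n)$, let $v^{<i}$ keep its first $i-1$ columns and set the rest to zero. Changing one column at a time gives the exact identity
$$\frac{\Phi(y+v)}{\Phi(y)}\,m_j(y+v)=m_j(y+v)\prod_{i=1}^n\big\langle m_i(y+v^{<i}),e^{v_i}\big\rangle,\tag{7}$$
where $e^{v_i}$ is taken entrywise. The $i$-th factor lies in $[0,e^{\|v_i\|_\infty}]$, and this remains true with $\widehat m$ in place of $m$. Replacing every $m$ by $\widehat m$ thus costs $n+1$ calls, and changes the right side in $\ell_1$ by at most
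$$e^{\sum_i\|v_i\|_\infty}\sum_{i=1}^{n+1}{\rm err}(s,y+v^{<i}).\tag{8}$$

### C.3 The proposal

**The ideal chain.** Draw $Z\sim p^W$. Observe column $j$ through $Y_j=s_je(Z_j)+B_j(s_j)$, where the $B_j$ are independent standard Brownian motions. Start with all $s_j=0$. Sweep through the columns, raising one $s_j$ by $\Delta$ at each step. Stop when all levels reach $4\ln(nq/\zeta)$, and output the largest entry of each column.

A wrong letter beats the right one at level $s$ with probability at most $e^{-s/4}$. The output therefore equals $Z$ except with probability $\zeta$. The number of steps is at most $J:=5(nq)^5\ln(nq/\zeta)$.

All one-hot vectors have the same norm, so the posterior of $Z$ given the past is proportional to $p^W(z)e^{\langle Y,e(z)\rangle}$. A step at column $j$ can therefore be simulated exactly: draw $a\sim m_j^W(Y)$ and add $\Delta e(a)+\sqrt\Delta\,G$ to $Y_j$, with $G$ standard Gaussian.

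**The implemented chain.** We replace $m_j^W(Y)$ by an estimate. Let $\bar s$ be the smallest current level. Draw $s$ uniformly from $[\bar s+\Delta,\bar s+2\Delta]$. Draw $\xi$ with independent columns $\xi_{j'}\sim\mathcal N(0,(s-s_{j'})\mathrm{Id})$. Note that $0\le s-s_{j'}\le2\Delta$ and $\Delta\le s\le s_*$. Put $v_{il}=lu\,b-(i/M)\xi$ and
$$A=\sum_{i<r}\sum_{l\le D}c_ia_l\,\frac{\Phi(Y+\xi+v_{il})}{\Phi(Y+\xi)}\,m_j(Y+\xi+v_{il}).$$
Compute $\widehat A$ from (7), using the network at level $s$. Draw $a$ from the normalized positive part of $\widehat A$, or arbitrarily if that part vanishes. A step uses at most $r(D+1)(n+1)$ calls.

**Lemma C.3.** *Under (3), at every step, the expected total variation between this letter distribution and $m_j^W(Y)$ is at most $9\zeta$. The expectation is over $s$, $\xi$ and the ideal law of $Y$.*

*Proof.* **Step 1: the exact estimator.** Let $\rho=\Phi(Y+\xi)/\sum_zp(z)W(z)e^{\langle Y,e(z)\rangle}$. Expanding the definition of $A$ gives
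$$\rho A=\sum_zp^W(z\mid Y)\,\varphi(\langle\xi,e(z)\rangle)\,e(z_j).$$
Given $s$, each $\langle\xi,e(z)\rangle$ is centred Gaussian with variance at most $2n\Delta=2I$. Lemma C.2 yields $\mathbb E\|\rho A-m_j^W(Y)\|_1\le\zeta$.

Taking positive parts and normalizing gives a law whose total variation from $m_j^W(Y)$ is at most $\min\{1,\|\rho\widehat A-m_j^W(Y)\|_1\}$. It remains to bound $\mathbb E\min\{1,\rho\|\widehat A-A\|_1\}$ by $8\zeta$.

**Step 2: the prefactors.** Since $W\ge\delta$, we have $\mathbb E\rho\le e^I/\delta$. The exponent in (8) is at most $kuD+\|\xi\|_1/(nq)$. By Jensen's inequality, $\mathbb Ee^{\|\xi\|_1/(nq)}\le2e^\Delta\le6$. By Markov's inequality, outside an event of probability $7\zeta$, the product of $\rho$ and the exponential in (8) is at most $e^{2D}/(\delta\zeta^2)$ for all $i,l$.

**Step 3: the query points.** Fix one query point $y$ of this step, and condition on $s$ and $Z=z$. Then $y$ has independent Gaussian coordinates, with variances $(1-\theta)s$ for values $\theta\in[0,2/(nq)]$. Its mean $\bar y$ satisfies
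$$\frac{\|\bar y-s\,e(z)\|_2^2}{s}\le\frac2s\sum_{j'}(s-s_{j'})^2+\frac{2(Du)^2kq}\Delta\le4I+\frac D{32}.$$
In one dimension, the density of $\mathcal N(\mu_1,(1-\theta)s)$ relative to $\mathcal N(\mu_2,s)$ has second moment
$$(1-\theta^2)^{-1/2}\exp\Big(\frac{(\mu_1-\mu_2)^2}{(1+\theta)s}\Big).$$
Multiplying over the $nq\ge4$ coordinates, the density of $y$ relative to $\mathcal N(s\,e(z),s\,\mathrm{Id})$ has second moment at most $2e^{5D}$. Apply Cauchy–Schwarz, then $p^W\le(4/\delta)p$, then (6) on the window of length $\Delta$. This gives
$$\mathbb E\,{\rm err}(s,y)\le\big(128\,e^{5D}s_*^{3/2}\varepsilon/(\delta\Delta)\big)^{1/2}.$$

**Step 4: collecting terms.** By (8) and the coefficient bounds, $\mathbb E\min\{1,\rho\|\widehat A-A\|_1\}$ is at most
$$7\zeta+\frac{e^{2D}}{\delta\zeta^2}\cdot2\cdot4^D\Big(\frac{11}{uk}\Big)^d(2e\,nq)^r(n+1)\Big(\frac{128\,e^{5D}s_*^{3/2}\varepsilon}{\delta\Delta}\Big)^{1/2}.\tag{9}$$
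The quantities $n$, $s_*$, $1/\delta$ and $1/\Delta$ are at most $\zeta^{-O(1)}$, and $e^{D}\le e^{O(d)}\zeta^{-O(1)}$. The definitions of $u$ and $r$, together with $(D/d)^d\le e^D$, give
$$(uk)^{-2d}\le e^D\Big(\frac{64\lambda^2nq\ln(nq)}k\Big)^d,\qquad(2e\,nq)^{2r}\le e^{O(d)}\zeta^{-O(\ln(nq)/\ln\lambda)}.$$
Since $\ln(nq)/\ln\lambda\ge1$, condition (3) with $C$ large makes the second term of (9) at most $\zeta$. ■

Couple the two chains until their first disagreement. By Lemma C.3, the implemented proposal is within total variation $(9J+1)\zeta$ of $p^W$. For $C_0$ large, this is at most $\delta\eta/32$.

### C.4 Rejection

Accept a proposed row $z$ with probability $\mathbf 1_S(z)/W(z)$, which is at most one by (5). With the exact proposal $p^W$, accepted rows have law $p^S$, and the acceptance probability is at least
$$\alpha:=\frac1{4+2/(\delta R)}\ge\frac\delta4.$$
With the implemented proposal, the unnormalized law of accepted rows changes in $\ell_1$ by at most $\delta\eta/16\le\alpha\eta/4$. Hence the acceptance probability is at least $\alpha/2$, and accepted rows are within total variation $\eta/4$ of $p^S$.

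Run $\lceil(2/\alpha)\ln(2/\eta)\rceil$ independent trials. Return the first accepted row, or a fixed row of $S$ if there is none. The latter happens with probability at most $\eta/2$. Each trial uses at most $Jr(D+1)(n+1)$ calls, which is polynomial in $nq\ln(1/(\delta\eta))$. This proves Theorem 4.1. ■

## D PROOFS FOR SECTION 5

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most twice the total variation. We use two standard facts.

- **(H1)** If $P$ and $P'$ are laws of a pair $(Z_j,X)$, then $\mathbb E_{X\sim P}H^2(P(\cdot\mid X),P'(\cdot\mid X))\le4H^2(P,P')$. This follows from the triangle inequality and data processing.
- **(H2)** If $dP/dP'\le v$, then ${\rm KL}(P\|P')\le(2+\ln v)H^2(P,P')$ (Birgé & Massart, 1998).

### D.1 The instance and the network

Let $N=\lfloor1/(2\sqrt k\,\delta R_k(d))\rfloor$. We may assume $N\ge1$, and we have $N\le1/\delta$.

Fix $k$ disjoint blocks of $B=\lfloor n/k\rfloor$ columns, so that $B\ge\max\{2,n/(2k)\}$. Form $T$ by choosing one column uniformly from each block. Draw keys $\kappa_1,\dots,\kappa_N$ uniformly from $\{0,1\}^{T^c}$, and draw $i^*$ uniformly from $\{1,\dots,N\}$. All choices are independent.

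Cluster $i$ has $z_{T^c}=\kappa_i$. Its remaining columns $z_T$ follow $\nu^+$ if $i=i^*$ and $\nu^-$ otherwise. Let $p$ be the uniform mixture of the clusters, and let $S=\{z_T=0\}$. Then $p(S)\ge\delta$, and every row in the support of $p^S$ carries the key $\kappa_{i^*}$. Let $p_0$ be the mixture in which all clusters use $\nu^-$.

Fix a context $\omega$, and let $\bar K_j$ be the average of $K_{\omega,j}(\cdot\mid0)$ and $K_{\omega,j}(\cdot\mid1)$. We can write
$$K_{\omega,j}(\cdot\mid a)=(1+(-1)^a\theta_j)\bar K_j,\qquad|\theta_j|\le1,\qquad\int\theta_j\,d\bar K_j=0.$$
Define $I_j=\int\theta_j^2\,d\bar K_j\in[0,1]$ and $I(\omega)=\sum_jI_j$. With $\tau=10\ln(1/(\delta\gamma))$, we have
$$\frac{10e\,\tau}{B(d-1)}\le\beta.\tag{10}$$

Define a preliminary network $\widetilde\mu$ as follows.

- If $I(\omega)\le\tau$, return the posterior marginals under $p_0$.
- If $I(\omega)>\tau$, let $\hat\imath(\omega,x)$ be the first index whose key maximizes the likelihood of $x_{T^c}$. Return the posterior marginals under cluster $\hat\imath$ alone.

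Where a posterior is undefined, return the uniform law on $\{0,1\}$. The final network is $\mu_j=(1-\gamma)\widetilde\mu_j+\gamma\,{\rm Unif}\{0,1\}$.

### D.2 The network has small loss

**Lemma D.1.** *If $I(\omega)>\tau$, then $\hat\imath$ differs from the cluster of $Z$ with probability at most $\gamma$, averaged over the instance.*

*Proof.* The Bhattacharyya coefficient of column $j$ is $\int\sqrt{1-\theta_j^2}\,d\bar K_j\le1-I_j/2$. Two independent keys differ in that column with probability $1/2$. Given $T$, a fixed wrong key is therefore at least as likely as the true key with probability at most
$$\prod_{j\notin T}(1-I_j/4)\le\exp\Big(-\frac{I(\omega)}4+\sum_{j\in T}\frac{I_j}4\Big).$$
We have $e^{y/4}\le1+0.3y$ on $[0,1]$. Independence across blocks then gives $\mathbb E_T\exp(\sum_{j\in T}I_j/4)\le e^{0.3I(\omega)/B}\le e^{0.15I(\omega)}$. A union bound leaves $Ne^{-I(\omega)/10}\le\gamma$. ■

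**Lemma D.2.** *Pass $\nu^\pm$ through any columnwise kernels on $T$, with parameters $(I_j)_{j\in T}$ defined as above. The output laws satisfy*
$$H^2\le\sum_{U\subseteq T,\ |U|\ge d}\ \prod_{j\in U}10I_j.$$

*Proof.* With respect to $\bigotimes_{j\in T}\bar K_j$, the outputs have densities
$$f^\pm=\sum_{U\subseteq T}\widehat{\nu^\pm}(U)\prod_{j\in U}\theta_j,\qquad\widehat\nu(U)=\mathbb E_\nu(-1)^{\sum_{j\in U}z_j}.$$
The coefficients of $f^+$ and $f^-$ agree for $|U|<d$. Otherwise they differ by at most one, because the two laws share half their mass. The products are orthogonal, so
$$\int(f^+-f^-)^2\le\sum_{|U|\ge d}\prod_{j\in U}I_j.$$
The uniform component gives $f^\pm\ge\frac12\big(1-\prod_{j\in T}\frac{1+\theta_j}2\big)$. Wherever some $\theta_j\le1/2$, both densities are at least $1/8$, and so $(\sqrt{f^+}-\sqrt{f^-})^2\le2(f^+-f^-)^2$. The remaining set has measure at most $\prod_{j\in T}4I_j$ by Chebyshev's inequality, and $f^\pm\le2^k$ on it. Adding the two contributions and using $2+8^k\le10^k$ proves the claim. ■

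For a fixed $\omega$ and $j$, we now bound the expected $H^2$ between the true posterior marginal and $\widetilde\mu_j$.

**Case 1: $I(\omega)>\tau$.** The true posterior is the mixture of the cluster posteriors, weighted by their probabilities given $X$. By Lemma D.1, the expected $H^2$ is at most $2\gamma$.

**Case 2: $I(\omega)\le\tau$.** The laws of $(Z_j,X)$ under $p$ and $p_0$ differ only in cluster $i^*$. Within that cluster, the columns outside $T$ are independent of those in $T$ and have the same law in both cases. By convexity, it suffices to compare $\nu^+$ with $\nu^-$ on $T$. If $j\in T$, observing $Z_j$ as well replaces $I_j$ by one. In either case, Lemma D.2 bounds the joint $H^2$ by
$$11\sum_{U\subseteq T,\ |U|\ge d-1}\ \prod_{j'\in U}10I_{j'}.$$
The block averages of the $I_{j'}$ sum to at most $\tau/B$. By (10) and (4), the expectation over $T$ is at most
$$11\sum_{g\ge d-1}\frac{(10\tau/B)^g}{g!}\le11\sum_{g\ge d-1}\beta^g\le22\gamma.$$
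By (H1), the expected $H^2$ between the posterior marginals is at most $88\gamma$.

Smoothing satisfies $H^2(\widetilde\mu_j,\mu_j)\le\gamma$ and gives each of the two letters mass at least $\gamma/2$. By (H2) and the triangle inequality,
$$\mathbb E\,\mathcal E(\mu)\le n\,(2+\ln(2/\gamma))(2\cdot88\gamma+2\gamma)\le890\,n\gamma\ln(1/\gamma).$$
Thus $\mathcal E(\mu)\le\varepsilon$ with probability at least $0.9$ over the instance.

### D.3 Proof of Theorem 5.1

By §D.2, a valid sampler outputs a row with key $\kappa_{i^*}$ with probability at least $0.9\cdot\frac34=0.675$.

Condition (4) implies $\ln(1/(\delta\gamma))\le n/1200$. Hence $n\ge1200$, and two keys coincide with probability at most $N^22^{-n/2}<0.01$.

Fix $T$, distinct keys and the sampler's randomness. Run the sampler on the network built with $\nu^-$ in every cluster. This run does not depend on $i^*$. Its $Q$ calls decode at most $Q$ indices, and its output carries at most one key.

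Unless $i^*$ is one of these $Q+1$ indices, the true run is identical and fails. Therefore $(Q+1)/N\ge0.665$. In particular $Q\ge N/2-1$, which gives the stated bound. ■

### D.4 Proof of Theorem 5.2

Let $g=1+\lceil L/\ln(k/d)\rceil$ and $N=\lfloor2^{1-g}/\delta\rfloor$. We may assume $N\ge1$. Keep $T$, the keys, $i^*$ and $\tau$ as in §D.1, and identify $T$ with the set of blocks.

We first choose $g$-subsets $A_1,\dots,A_N$ of the blocks with the following property. For every set $V$ of fewer than $d$ blocks, fewer than $k$ indices $i$ satisfy $|A_i\setminus V|\le1$. A uniformly random $g$-subset satisfies this inequality with probability at most
$$g(d/k)^{g-1}\le2^{g-1}\delta\le1/N.$$
Independent choices therefore fail with probability at most $2^k\binom NkN^{-k}\le2^k/k!<1$, so such sets exist.

In cluster $i$, let $z_T$ vanish outside $A_i$. On $A_i$, let it be uniform over even-parity strings if $i=i^*$, and over odd-parity strings otherwise. Then $p(S)=2^{1-g}/N\ge\delta$, and only cluster $i^*$ meets $S$.

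Let $U$ be the set of revealed columns, so that $I(\omega)=|U|$. Define $\widetilde\mu$ by three cases, and smooth it as before.

1. If $|U|>\tau$, decode a cluster and answer as in §D.1.
2. If $|U|\le\tau$ and $|U\cap T|\ge d$, return the uniform law on $\{0,1\}$.
3. Otherwise, return the exact posterior marginals under $p$.

Lemma D.1 covers the first case. For fixed $U$, the second has probability at most $(\tau/B)^d/d!\le\beta^d\le\gamma$ over $T$. The third has no error. The loss bound of §D.2 therefore holds.

An answer in the third case depends only on the laws of $Z_{U\cup\{j\}}$ for $j\le n$. The two parities give the same such laws in cluster $i$ unless $|A_i\setminus(U\cap T)|\le1$. Each call thus differs from its answer in the all-odd instance for at most $k$ values of $i^*$.

The argument of §D.3 now gives $kQ+1\ge N/2$. Since $2^{-g}\ge\frac14\delta^{\ln2/\ln(k/d)}$, the theorem follows. ■

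### D.5 Proof of Corollary 5.3

Extend the context to $(\omega,J)$. Let $J$ be empty with probability $1/2$ and follow the training law otherwise. In addition to $X$, reveal $Z_J$. This defines a columnwise model. It is equivalent to an erasure model when the base model is one.

A network for the extended model supplies a base network at $J=\emptyset$, and a guide at all other $J$. Its loss at $J$ is the average of the guide's losses at the constraints $\{z_J=s\}$, with weights $p(z_J=s)$. Every admissible $s$ has weight at least $\delta$. Excess loss $\delta\varepsilon/2$ in the extended model therefore gives both networks excess loss at most $\varepsilon$.

It follows that a sampler using both networks needs at least $Q(\delta\varepsilon/2)$ calls, with $Q$ taken for the extended model. Appendix E proves parts (i) and (iii) at this smaller loss. ■

## E PROOFS FOR SECTION 3

**Proof of Theorem 3.1.** The hypotheses give $d\to\infty$, $\ln k=o(L)$ and $\ln(n/k)\ge c\ln n$. Fix a small $\sigma>0$.

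*Lower bounds.* Part (i) is trivial for $x>1$, so let $x<1$. Apply Theorem 5.1 with
$$d'=\lceil(1+\sigma)d\rceil,\qquad\gamma=(k/n)^{(1+\sigma/2)d}.$$
For large $n$ we have $d'<k$. Since $L=O(d)$, we also have $\beta=O((k/n)\ln n)=(k/n)^{1-o(1)}$, so (4) holds. Moreover, $10^4n\gamma\ln(1/\gamma)\le\delta\varepsilon/2$. By (2),
$$\ln Q(\delta\varepsilon/2)\ge\big(L-k\Lambda(d'/k)\big)_+-o(L).$$
If $x=0$, then $k/d'\to\infty$ and $L=o(k)$. Theorem 5.2 then applies with the same parameters and gives (iii).

*Upper bound.* Apply Theorem 4.1 with $\eta=1/4$ and $\lambda=e^{\sqrt{\ln n}}$. Take $d''=\lfloor(1-\sigma)d\rfloor$ if $x<1$, and $d''=k+1$ if $x>1$. The right side of (3) is
$$(k/n)^{(1+o(1))d''}\,e^{-O(L\sqrt{\ln n})}=(k/n)^{(1+o(1))d''},$$
which exceeds $\varepsilon$ for large $n$. The polynomial factor in the cost is $e^{o(L)}$. Hence $\ln Q(\varepsilon)\le(L-k\Lambda(d''/k))_++o(L)$. This proves (ii) for $x>1$.

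*Removing $\sigma$.* The ratio $y\Lambda'(y)/\Lambda(y)$ is bounded on $(0,x']$ for every $x'<1$. For $x<1$, both $\Lambda(d'/k)$ and $\Lambda(d''/k)$ are therefore $(1+O(\sigma))\Lambda(d/k)$. Such a factor changes $(L-k\Lambda(d/k))_+$ by $O(\sigma L)$. Letting $\sigma\to0$ completes the proof. ■

**Proof of Corollary 3.2.** For $d=a\sqrt{2kL}$ we have $L=o(d)$, $x=0$ and $k\Lambda(d/k)=(a^2+o(1))L$. Theorem 3.1 gives the stated exponents. If $a>1$ and $\sigma$ is small, then $R_k(d'')\ge1/\delta$ by (2). Theorem 4.1 then uses $n^{O(1)}$ calls. ■

**Proof of Corollary 3.3.** (a) The cost is nondecreasing in the arity. Apply Theorem 5.1 with $k=d=\lceil a\rceil+3$ and $\gamma=n^{-a-3/2}$. Here $\beta=O(\ln n/n)$, so (4) holds, and the loss is below $n^{-a}$ for large $n$. Finally, $R_k(k)\le2^k$.

(b) The identity $R_k(d)^2=\prod_{i=1}^d\frac{k+i}{k-i+1}$ gives
$$e^{d^2/(4k)}\le R_k(d)\le e^{d^2/k}\qquad(d\le k/2).$$
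For the upper bound, take $k=n$, $\lambda=2$, $\eta=1/4$ and $d=\lceil2\sqrt{nL}\rceil$ in Theorem 4.1. Then $R_n(d)\ge1/\delta$. Since $L\ln n\le\sqrt{nL}$, the right side of (3) is at least $e^{-C\sqrt{nL}\ln\ln n}$ for a suitable $C$.

For the lower bound, apply Theorem 5.1 with arity $k'=\lfloor n/1200\rfloor$, $d=\lfloor\sqrt{k'L/3}\rfloor$ and $\gamma=2^{1-d}$. Since $L=o(d)$, we have $\beta\le1/2$, so (4) holds. The loss is at most $e^{-c\sqrt{nL}}$ for a small $c$, and $R_{k'}(d)\le\delta^{-1/3}$. The cost is therefore at least $\delta^{-2/3}/(4\sqrt n)-2$, which exceeds $\delta^{-1/2}$ for large $n$. ■
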